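\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bZ{\mathbb{Z}}
\newcommand\oA{\mathrm{A}}
\newcommand\oQ{\mathrm{Q}}
\newcommand\cD{\mathcal{D}}
\newcommand\cH{\mathcal{H}}
\newcommand\fe{\mathfrak{e}}

\begin{document}

\title[Small balls for singular SPDEs]{Small Ball Probabilities for Stationary Singular SPDEs of Burgers and Navier-Stokes Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider periodic stochastic parabolic equations with a quadratic nonlinearity that preserves spatial white noise, and their stationary solutions obtained as limits of Galerkin approximations. Under a subcriticality condition, the nonlinearity changes the logarithm of the Feynman-Kac functional only by a lower-order term, uniformly over all non-negative even convex potentials. This gives exact logarithmic small ball asymptotics, with explicit constants, in every Sobolev space $H^{-\gamma}$ that contains the solution. Examples include the stochastic Burgers equation for the slope of the KPZ interface and the two-dimensional Navier-Stokes equations driven by space-time white noise. For the Burgers equation with dissipation $(-\Delta)^r$, $r>1/2$, the condition is sharp: the Gaussian asymptotic holds in all these spaces if and only if $r>3/4$.
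\end{abstract}

\maketitle

\section{Introduction}

A bounded drift has little effect on how hard it is for a diffusion to stay small. If $dx=b(x)dt+dw$, $x(0)=0$, and $b$ is bounded, then the Girsanov density has all positive and negative moments, and H\"older's inequality gives
$$
\ln\bP\left(\int_0^Tx^2(t)dt\leq\varepsilon\right)\sim
\ln\bP\left(\int_0^Tw^2(t)dt\leq\varepsilon\right)\sim-\frac{T^2}{8\varepsilon},\quad\varepsilon\to0.
$$
In a stochastic partial differential equation the drift is unbounded, and its effect depends on the norm. For linear diagonalizable parabolic equations driven by white noise in dimension $d$, Lototsky \cite{Lot} computed the logarithmic small ball asymptotic in $L_2((0,T);H^{-\gamma})$. The drift is invisible when $\gamma>d$, changes the constant when $\gamma=d$, and changes the rate when $\gamma<d$. The computation is Gaussian; see \cite{NP} for a survey of that theory.

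For nonlinear equations, Martin \cite{Martin} studied the wave equation. Athreya, Joseph, and Mueller \cite{AJM} and Foondun, Joseph, and Kim \cite{FJK} obtained upper and lower bounds, in the uniform and H\"older norms, for the heat equation with multiplicative noise. Khoshnevisan, Kim, and Mueller \cite{KKM} identified a small ball constant for that equation at a single point and on a shrinking time interval. Hu and Lee studied space-time increments, with applications to the open KPZ equation \cite{HL1}, and found the order of the small ball probabilities for linear equations with colored noise \cite{HL2}. In these papers the solution is a function.

Sobolev spaces of negative order are, however, the natural state spaces of {\em singular} equations, in which the nonlinearity acts on a distribution. This paper asks whether such a nonlinearity is visible in the small ball asymptotic. We consider
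\begin{equation}
\label{eq:main}
\dot u+\oA u=B(u,u)+\sqrt{2\oA}\,\dot W,\qquad \oA=(-\Delta)^r,
\end{equation}
on the $d$-dimensional torus. Here $\dot W$ is space-time white noise, and $B$ is bilinear, commutes with translations, and conserves the $L_2$ norm, so that spatial white noise is invariant. The main examples, both with $r=1$, are the equation for the slope of the KPZ interface and the vorticity form of the two-dimensional Navier-Stokes equations forced by space-time white noise. In both, the drift lies outside the Cameron-Martin space of the noise, and Girsanov's theorem does not apply. As far as we know, exact small ball asymptotics in Sobolev spaces were not available for either equation.

Let $u$ be a stationary solution of \eqref{eq:main}, by which we always mean a limit in law of stationary Galerkin approximations. Let $z$ be the stationary Ornstein-Uhlenbeck process corresponding to $B=0$. For a process $X$, write
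\begin{equation}
\label{eq:Phi}
\Phi_X(V)=-\ln\bE\exp\left(-\int_0^TV(X(t))dt\right).
\end{equation}
Under the subcriticality condition (B2) of Section \ref{sec:SPDE}, which holds in both examples, the main result (Theorem \ref{th:main}) is
\begin{equation}
\label{eq:intro}
|\Phi_u(V)-\Phi_z(V)|\leq C\big(1+\Phi_z(V)\big)^{1-\beta}
\end{equation}
for every even, convex, lower semi-continuous $V$ with values in $[0,+\infty]$. The numbers $C$ and $\beta>0$ do not depend on $V$. In particular, the spatial norm need not be Hilbertian, and the norm in time can be uniform (Corollary \ref{cor:norms}). In Sobolev spaces, \eqref{eq:intro} leads to
$$
\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2dt\leq\varepsilon\right)\sim
\begin{cases}
-\mathfrak C\,\varepsilon^{-1},&\text{if }\gamma>d+r,\\
-\mathfrak C\,\varepsilon^{-1}|\ln\varepsilon|^2,&\text{if }\gamma=d+r,\\
-\mathfrak C\,\varepsilon^{-(d+2r)/(2\gamma-d)},&\text{if }\frac d2<\gamma<d+r,
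\end{cases}
$$
with explicit constants $\mathfrak C$ that do not depend on $B$ (Theorem \ref{th:Sob}).

Subcriticality cannot be omitted. For the fractional Burgers equation, (B2) holds when $r>3/4$. If $1/2<r\leq3/4$ and $1/2<\gamma<1+r$, then an arbitrarily weak nonlinearity makes the small ball probability smaller at the leading logarithmic order (Theorem \ref{th:sharp}).

The difficult half of \eqref{eq:intro} is the lower bound on the expectation in \eqref{eq:Phi}. Gubinelli and Perkowski \cite{GP20} control the Burgers drift by the linear part of the generator, but their bounds grow with the order of the Wiener chaos, and a small ball involves chaoses of very high order. Instead, we represent the high-frequency part of the drift by a random skew-symmetric matrix, and show that this matrix is small relative to $\oA$ in the {\em operator} norm. By a convexity argument, it remains small when the linear process is confined by $V$. The nonlinear process can then be made to imitate the confined linear process at a negligible extra cost in entropy.

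Below, $T>0$ is fixed, $f\sim g$ means that $f/g\to1$, and $\mu(F)$ is the integral of $F$ with respect to $\mu$. We write $|\cdot|$ for the Euclidean or $L_2$ norm, and $\|\cdot\|$ without a subscript for the operator norm. The value of $C$ can change from line to line.

\section{Background on small ball probabilities}
\label{sec:BG}

The following form of de Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT} connects small balls with Laplace transforms.

\begin{theorem}
\label{th:Taub}
Let $\xi$ be a non-negative random variable, $\alpha>0$, $0<\tau<1$, $b\in\bR$, and $\varpi=\tau/(1-\tau)$. Then $\ln\bE e^{-p\xi}\sim-\alpha p^{\tau}(\ln p)^b$, $p\to\infty$, is equivalent to
$$
\ln\bP(\xi\leq\varepsilon)\sim-(1-\tau)\tau^{\varpi}
\left(\frac{\alpha|\ln\varepsilon|^b}{(1-\tau)^b}\right)^{1/(1-\tau)}\varepsilon^{-\varpi},\quad\varepsilon\to0.
$$
\end{theorem}

The factor $(1-\tau)^{-b}$ comes from the relation $\ln p\sim|\ln\varepsilon|/(1-\tau)$ at the optimal $p$. It is missing from Theorem 2.2 in the arXiv version of \cite{Lot}, which should be kept in mind when comparing the constants in front of $\varepsilon^{-1}|\ln\varepsilon|^2$.

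In the rest of this section, $\mu$ is the standard Gaussian measure on $\bR^D$. We use three known inequalities.

\begin{theorem}
\label{th:Gauss}
{\rm(a)} {\rm(Harg\'e \cite{Harge}.)} If a probability measure $\nu$ has an even log-concave density with respect to $\mu$, then $\nu(F)\leq\mu(F)$ for every convex $F\geq0$.

{\rm(b)} {\rm(Gross \cite{Gross}.)} If $f$ is Lipschitz with compact support, $\mu(f^2)=1$, and $c_i>0$, then
$$
\mu(f^2\ln f^2)\leq\sum_{i=1}^D\left(2c_i\,\mu\big((\partial_if)^2\big)+\frac{1-c_i}2\,\mu(v_i^2f^2)+c_i-1-\frac{\ln c_i}2\right).
$$

{\rm(c)} {\rm(See Tropp \cite[Section 4]{Tropp}.)} If $M_1,\ldots,M_D$ are square matrices of size $D'$ and $\sum_i\|M_i\|^2\leq\sigma^2$, then
$$
\mu\Big\{v:\Big\|\sum_iv_iM_i\Big\|\geq t\Big\}\leq2D'e^{-t^2/(2\sigma^2)},\quad t>0.
$$
\end{theorem}

Part (b) is the logarithmic Sobolev inequality for the Gaussian measure with variances $c_i$, applied to $f^2\mu$ and rewritten using integration by parts.

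Let $\oA=\mathrm{diag}(\lambda_i)$, $\lambda_i>0$, and define
$$
\mathcal L_0=\sum_i\lambda_i(\partial_i^2-v_i\partial_i),\qquad \cD(f)=\mu\big(|\oA^{1/2}\nabla f|^2\big).
$$
A {\tt test function} is a compactly supported Lipschitz function $f$ with $\mu(f^2)=1$. For a continuous function $V$, set
$$
\fe(V)=\inf\big\{\cD(f)+\mu(Vf^2):\ f\text{ is a test function}\big\}.
$$
We call $V:\bR^D\to[0,\infty)$ {\tt admissible} if it is even, convex, and grows at most polynomially. The next fact goes back to Brascamp and Lieb \cite{BL}.

\begin{proposition}
\label{prop:GS}
If $V$ is admissible, then there is a positive, even, log-concave function $\psi\in\mathcal C^2$ with $\mu(\psi^2)=1$ and $(-\mathcal L_0+V)\psi=\fe(V)\psi$. With $\nu=\psi^2\mu$, every compactly supported Lipschitz function $\chi$ satisfies
\begin{equation}
\label{eq:GS}
\cD(\psi\chi)+\mu(V\psi^2\chi^2)=\fe(V)\,\nu(\chi^2)+\nu\big(|\oA^{1/2}\nabla\chi|^2\big).
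\end{equation}
\end{proposition}

\begin{proof}
The operator $-\mathcal L_0+V$ has compact resolvent in $L_2(\mu)$. Its lowest eigenvalue $\fe(V)$ is simple, with a positive normalized eigenfunction $\psi$, and $\psi\in\mathcal C^2$ because $V$ is locally Lipschitz. If $z_0$ is the process with generator $\mathcal L_0$ started at zero, then
$$
\big(e^{t(\mathcal L_0-V)}1\big)(v)=\bE\exp\left(-\int_0^tV\big(e^{-s\oA}v+z_0(s)\big)ds\right).
$$
This function of $v$ is even, and it is log-concave by Pr\'ekopa's theorem applied to the Riemann sums. After multiplication by $e^{t\fe(V)}$ it converges in $L_2(\mu)$ to $\mu(\psi)\psi$ as $t\to\infty$, so $\psi$ has the same two properties. To get \eqref{eq:GS}, multiply the equation for $\psi$ by $\psi\chi^2$ and integrate by parts.
\end{proof}

If $V(v)=\sum_ia_iv_i^2$, $a_i\geq0$, then substitution of a Gaussian function for $\psi$ gives
\begin{equation}
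\label{eq:quad}
\fe(V)=\frac12\sum_i\Big(\sqrt{\lambda_i^2+4a_i\lambda_i}-\lambda_i\Big),\quad
\nu=\bigotimes_i\mathcal N\Big(0,(1+4a_i/\lambda_i)^{-1/2}\Big).
\end{equation}

We now add a drift. Let $\mathsf b$ be a polynomial vector field such that
\begin{equation}
\label{eq:b}
\mathrm{div}\,\mathsf b=0,\qquad\langle\mathsf b(v),v\rangle=0.
\end{equation}
Then $\langle\mathsf b,\nabla\rangle$ is skew-symmetric in $L_2(\mu)$, and the equation
\begin{equation}
\label{eq:SDE}
dX=\big(-\oA X+\mathsf b(X)\big)dt+\sqrt{2\oA}\,dw
\end{equation}
has global solutions and invariant measure $\mu$. In the next two propositions, $X(0)$ has distribution $\mu$, and $V$ is admissible.

\begin{proposition}
\label{prop:upper}
For every bounded smooth function $g$,
$$
\Phi_X(V)\geq T\,\fe\Big(V+\langle\mathsf b,\nabla g\rangle-|\oA^{1/2}\nabla g|^2\Big)-2\sup|g|.
$$
In particular, $\Phi_X(V)\geq T\fe(V)$.
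\end{proposition}

The case $g=0$ is the well-known principle that an incompressible drift can only increase the principal eigenvalue; cf. \cite{BHN} and \cite[Appendix 1]{KL}.

\begin{proof}
Let $F(t,v)$ be the expectation of $\exp(-\int_0^tV(X(s))ds)$ for the solution of \eqref{eq:SDE} started at $v$ and killed on leaving a large ball. Then $\partial_tF=\mathcal L_0F+\langle\mathsf b,\nabla F\rangle-VF$ in the ball, with zero boundary values and $F(0)=1$. Put $f=e^gF$. Integration by parts gives
\begin{align*}
\mu(e^{2g}F\mathcal L_0F)&=-\cD(f)+\mu\big(|\oA^{1/2}\nabla g|^2f^2\big),\\
\mu\big(e^{2g}F\langle\mathsf b,\nabla F\rangle\big)&=-\mu\big(\langle\mathsf b,\nabla g\rangle f^2\big).
\end{align*}
Hence $\frac{d}{dt}\mu(f^2)\leq-2\Lambda\mu(f^2)$, where $\Lambda$ is the value of $\fe$ in the statement. It follows that $\mu(F(T))\leq\exp(2\sup|g|-T\Lambda)$. Now let the radius of the ball go to infinity.
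\end{proof}

The opposite bound combines the change of measure of Donsker and Varadhan \cite{DV} with a stream matrix $S$, a device from the homogenization of incompressible flows; cf. \cite{KLO}.

\begin{proposition}
\label{prop:lower}
Assume that $\mathsf b(v)=\mathsf b_0(v)+S(v)v$, where the matrix $S(v)$ is skew-symmetric and linear in $v$, and $\sum_i\partial_iS_{ij}=0$ for every $j$. Put $R(v)=\|\oA^{-1/2}S(v)\oA^{-1/2}\|$. Then, for every test function $f$,
\begin{equation}
\label{eq:lower}
\begin{split}
\Phi_X(V)\leq{}&\mu(f^2\ln f^2)+T\mu(Vf^2)\\
&+T\Big(\big\|(1+R)\oA^{1/2}\nabla f\big\|_{L_2(\mu)}+\tfrac12\big\|f\oA^{-1/2}\mathsf b_0\big\|_{L_2(\mu)}\Big)^2.
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
By mollification, we can assume that $f$ is smooth. For $\eta>0$, put $f_\eta=\big((f^2+\eta)/(1+\eta)\big)^{1/2}$, and let $\rho$ be the Lebesgue density of $f_\eta^2\mu$. Consider the equation
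$$
d\tilde X=\big(\oA-S(\tilde X)\big)\nabla\ln\rho(\tilde X)\,dt+\sqrt{2\oA}\,dw,
$$
where $\tilde X(0)$ has density $\rho$. Outside a compact set the drift is $-\oA v+S(v)v$, so there is no explosion. The stationary Fokker-Planck equation for $\rho$ reduces to $\mathrm{div}(S\nabla\rho)=0$, which holds by the assumptions on $S$. Therefore $\tilde X$ is stationary.

The drifts of $\tilde X$ and $X$ differ by $G=(\oA-S)\nabla\ln f_\eta^2-\mathsf b_0$. Both processes have smooth coefficients and do not explode. By Girsanov's theorem, the relative entropy of the law of $\tilde X$ on $[0,T]$ with respect to the law of $X$ is
$$
\mathcal E=\mu(f_\eta^2\ln f_\eta^2)+\frac T4\,\mu\big(|\oA^{-1/2}G|^2f_\eta^2\big).
$$
By Jensen's inequality, $\Phi_X(V)\leq\mathcal E+T\mu(Vf_\eta^2)$. Finally,
$$
\tfrac12f_\eta\oA^{-1/2}G=\big(I-\oA^{-1/2}S\oA^{-1/2}\big)\oA^{1/2}\nabla f_\eta-\tfrac12f_\eta\oA^{-1/2}\mathsf b_0,
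$$
and $|\oA^{1/2}\nabla f_\eta|\leq|\oA^{1/2}\nabla f|$. Apply the triangle inequality and let $\eta\to0$.
\end{proof}

\section{Singular Stochastic Parabolic Equation}
\label{sec:SPDE}

We work on the torus $(\bR/2\pi\bZ)^d$. Wave vectors $k,l,m$ always belong to $\bZ^d\setminus\{0\}$. To allow systems and divergence-free fields, fix $n$-dimensional subspaces $E_k\subset\mathbb C^{n'}$ with $E_{-k}=\overline{E_k}$; for a scalar equation, $n=n'=1$. Let $\cH$ be the real vector space of formal series
$$
v=(2\pi)^{-d/2}\sum_kv_ke^{ik\cdot x},\qquad v_k\in E_k,\quad v_{-k}=\overline{v_k},
$$
with the topology of convergence of each coefficient. Define
$$
\|v\|_\gamma^2=\sum_k|k|^{2\gamma}|v_k|^2,\qquad H^\gamma=\{v\in\cH:\|v\|_\gamma<\infty\}.
$$
The inner product in $H^0$ is $\langle\cdot,\cdot\rangle$, the projection on the modes $0<|k|\leq N$ is $\Pi_N$, and $H_N=\Pi_N\cH$. In \eqref{eq:main}, $r>0$, $(\oA v)_k=|k|^{2r}v_k$, and $W$ is a cylindrical Brownian motion on $H^0$.

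The nonlinearity $B$ is a real symmetric bilinear map on the trigonometric polynomials in $\cH$, and it commutes with translations. In other words,
$$
\langle B(w,v),y\rangle=\sum_{k+l+m=0}b_{klm}(y_k,w_l,v_m),
$$
where $b_{klm}$ is a complex trilinear form on $E_k\times E_l\times E_m$, with norm $|b_{klm}|$. We use two conditions.
\begin{enumerate}
\item[(B1)] {\tt Conservation:} $\langle B(v,v),v\rangle=0$ for every trigonometric polynomial $v\in\cH$.
\item[(B2)] {\tt Subcriticality:} there are $C_B,\delta>0$ such that, for all $L\geq1$,
$$
\sum_{|m|\leq L}\max_{k,l}\frac{|b_{klm}|^2}{|k|^{2r}|l|^{2r}}\leq C_BL^{-\delta}.
$$
The maximum is over $k+l+m=0$, $L/2<|l|\leq L$, $|k|\leq|l|$, and is zero if there are no such $k,l$.
\end{enumerate}

{\tt Burgers-type equations.} If $|b_{klm}|\leq C|k|$, then the sum in (B2) is at most $CL^{d-2r}\max(1,L^{2-2r})$, so (B2) holds when $r>\max\big(d/2,(d+2)/4\big)$. For the fractional Burgers equation
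\begin{equation}
\label{eq:Burgers}
\dot u+(-\partial_x^2)^ru=\kappa\,\partial_x(u^2)+\sqrt2\,(-\partial_x^2)^{r/2}\dot W,\qquad d=1,
\end{equation}
this is $r>3/4$, which is the entire range of scaling subcriticality. The same bound covers coupled Burgers systems with a totally symmetric coupling tensor. It also covers the Navier-Stokes nonlinearity acting on divergence-free velocity fields, for $d\geq2$ and $r>d/2$.

{\tt Two-dimensional Navier-Stokes equations.} Let $d=2$, let $u$ be the scalar vorticity, and let $B(u,u)=-\boldsymbol U\cdot\nabla u$, where $\boldsymbol U=\nabla^\perp\Delta^{-1}u$. Then (B1) is conservation of enstrophy. For the triples in (B2),
$$
|b_{klm}|=C\,|l\times m|\,\big||l|^{-2}-|m|^{-2}\big|\leq\frac{C|k|^2}{|l|\,|m|},
$$
because $|l\times m|\leq|k||m|$ and $\big||l|^2-|m|^2\big|\leq3|k||l|$. The sum in (B2) is then at most $CL^{-2-2r}\max(1,L^{4-2r})\ln(2L)$, so (B2) holds when $r>1/2$. This is again the entire subcritical range. For $r=1$, equation \eqref{eq:main} is the Navier-Stokes system for $\boldsymbol U$, forced by $\sqrt2$ times space-time white noise.

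Let $\mu_N$ be the standard Gaussian measure on $H_N$, and put $B_N(v)=\Pi_NB(v,v)$ for $v\in H_N$. Since $v$ has no zero mode, the operator $\Pi_NB(\cdot,v)$ changes every wave vector and so has zero trace. Therefore, under (B1), the vector field $B_N$ satisfies \eqref{eq:b}, and the Galerkin system
$$
du^N=\big(-\oA u^N+B_N(u^N)\big)dt+\sqrt{2\oA}\,\Pi_NdW,
$$
with $u^N(0)$ distributed according to $\mu_N$, is a stationary equation of the form \eqref{eq:SDE}.

\begin{definition}
\label{def:sol}
A stationary solution of \eqref{eq:main} is a continuous $\cH$-valued process $u$ such that, along some sequence $N\to\infty$, the processes $\Pi_Mu^N$ converge in law to $\Pi_Mu$ in $\mathcal C([0,T];H_M)$ for every $M$. The stationary solution with $B=0$ is denoted by $z$.
\end{definition}

For \eqref{eq:Burgers} with $r>1/2$, Gubinelli and Jara \cite{GJ} proved that such limits exist and are energy solutions of the equation. They are unique in law when $r>3/4$ \cite{GP20}, and for $r=1$ the limit is the slope of the Cole-Hopf solution of the KPZ equation \cite{GP18}. For the Navier-Stokes equations with $r=1$, see \cite{AC,DPD}. We show below that limits always exist under (B1) and (B2). Our results hold for every limit, so uniqueness is not needed. Since $u(t)$ is a white noise, it belongs to $H^{-\gamma}$ exactly when $\gamma>d/2$.

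Until the end of the proof of Theorem \ref{th:main}, constants depend only on $d,n,r,\delta,C_B$, unless indicated otherwise. In particular, they do not depend on $N$ or $V$. Put
$$
a=\min(\delta/5,r).
$$
We identify $H_N$ with $\bR^D$ using an orthonormal basis $\{\varphi_i\}$ in which each $\varphi_i$ involves only one pair of wave vectors $\pm m(i)$. There are $2n$ basis vectors for each pair.

\begin{proposition}
\label{prop:stream}
Assume {\rm(B1)} and {\rm(B2)}. There are skew-symmetric operators $S_j(v)$, $j\geq0$, on $H_N$, linear in $v\in H_N$ and equal to zero for $2^{j-1}\geq N$, such that
\begin{enumerate}
\item $B_N(v)=\sum_jS_j(v)v$;
\item $S_j(v)=\Pi_{2^j}S_j(\Pi_{2^j}v)\Pi_{2^j}$, and the vector field $v\mapsto S_j(v)y$ has zero divergence for every $y\in H_N$;
\item the semi-norms $R_j(v)=\|\oA^{-1/2}S_j(v)\oA^{-1/2}\|$ satisfy
$$
R_j(v)\leq C2^{-aj}|v|,\qquad\|R_j\|_{L_q(\mu_N)}\leq C_q2^{-2aj},\quad1\leq q<\infty.
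$$
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mathcal T_j$ be the set of triples $(k,l,m)$ with $k+l+m=0$ and
$$
2^{j-1}<\max(|k|,|l|,|m|)\leq\min(2^j,N).
$$
For each triple, divide a unit mass equally among the entries of maximal length, and denote by $\omega_1,\omega_2,\omega_3$ the masses received by $k,l,m$. Define real operators $Y_j(v)$ and $S_j(v)$ by
$$
\langle Y_j(v)w,y\rangle=2\sum_{\mathcal T_j}\omega_2\,b_{klm}(y_k,w_l,v_m),\qquad S_j=Y_j-Y_j^*.
$$

Polarization of (B1) gives
$$
b_{klm}(y_k,w_l,v_m)+b_{lkm}(w_l,y_k,v_m)+b_{mkl}(v_m,y_k,w_l)=0.
$$
The set $\mathcal T_j$ is invariant under permutations. Using the symmetry of $B$ in the first line below and the last identity in the third, we find
\begin{align*}
\langle Y_j(v)v,y\rangle&=\sum_{\mathcal T_j}(\omega_2+\omega_3)\,b_{klm}(y_k,v_l,v_m),\\
\langle Y_j(v)y,v\rangle&=\sum_{\mathcal T_j}\omega_1\big(b_{lkm}(v_l,y_k,v_m)+b_{mkl}(v_m,y_k,v_l)\big)\\
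&=-\sum_{\mathcal T_j}\omega_1\,b_{klm}(y_k,v_l,v_m).
\end{align*}
Subtracting and summing over $j$, we get (1).

The first part of (2) is clear. For fixed $y$, the linear maps $v\mapsto Y_j(v)y$ and $v\mapsto Y_j(v)^*y$ shift each wave vector of $v$ by wave vectors of $y$, which are non-zero. Both maps therefore have zero trace, and (2) follows.

The operator $\oA^{-1/2}Y_j(\varphi_i)\oA^{-1/2}$ is the sum of two weighted shifts, corresponding to $m=\pm m(i)$. Since $\omega_2=0$ unless $|l|$ is maximal, the norm of each shift is at most $2\max_{k,l}|b_{klm}|\,|k|^{-r}|l|^{-r}$, with the maximum as in (B2) for $L=2^j$. Hence
$$
\sum_iR_j(\varphi_i)^2\leq C2^{-\delta j}.
$$
The first bound in (3) follows by the Cauchy-Schwarz inequality. The operators $S_j(v)$ act on a space of dimension at most $C2^{dj}$, so Theorem \ref{th:Gauss}(c) gives $\|R_j\|_{L_q(\mu_N)}\leq C_q\sqrt{j+1}\,2^{-\delta j/2}$. This implies the second bound.
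\end{proof}

For an integer $J\geq0$, write
\begin{equation}
\label{eq:split}
B_N(v)=\mathsf b_0(v)+S(v)v,\qquad\mathsf b_0(v)=\sum_{j\leq J}S_j(v)v,\quad S=\sum_{j>J}S_j.
\end{equation}
This decomposition also shows that stationary solutions exist. For a fixed trigonometric polynomial $y$, integration by parts gives
$$
\big|\mu_N\big(\langle S(v)v,y\rangle f\big)\big|=\big|\mu_N\big(\langle Sy,\nabla f\rangle\big)\big|\leq C2^{-2aJ}|\oA^{1/2}y|\,\cD(f)^{1/2}.
$$
By the Kipnis-Varadhan inequality \cite[Lemma 2.4]{KLO}, the process $\int_0^t\langle S(u^N)u^N,y\rangle ds$ then tends to zero in $L_2(\Omega;\mathcal C[0,T])$ as $J\to\infty$, uniformly in $N$. The other terms in the equation for $\langle u^N,y\rangle$ are tight for fixed $J$, by stationarity.

\begin{theorem}
\label{th:main}
Assume {\rm(B1)} and {\rm(B2)}, let $u$ be a stationary solution of \eqref{eq:main}, and put $\beta=a/(2a+2r+d)$. There is a number $C_T$, depending only on $T,d,n,r,\delta,C_B$, with the following property. For every even, convex, lower semi-continuous function $V:\cH\to[0,+\infty]$, either $\Phi_u(V)=\Phi_z(V)=+\infty$, or both are finite and
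\begin{equation}
\label{eq:compare}
|\Phi_u(V)-\Phi_z(V)|\leq C_T\big(1+\Phi_z(V)\big)^{1-\beta}.
\end{equation}
\end{theorem}

\begin{proof}
We first prove that, for every $N$ and every admissible $V$ on $H_N$,
\begin{equation}
\label{eq:two}
T\fe(V)\leq\Phi_{u^N}(V)\leq T\fe(V)+C(1+T)\big(1+\fe(V)\big)^{1-\beta}.
\end{equation}
The left inequality is Proposition \ref{prop:upper}. For the right one, we apply Proposition \ref{prop:lower} to the decomposition \eqref{eq:split}. Write $\mu=\mu_N$ and $E=1+\fe(V)$.

{\em Step 1: the test function.} Take $\psi$ and $\nu=\psi^2\mu$ from Proposition \ref{prop:GS}. A semi-norm raised to a power $q\geq1$ is convex, so Theorem \ref{th:Gauss}(a) gives
\begin{equation}
\label{eq:mom}
\begin{gathered}
\|R_j\|_{L_q(\nu)}\leq C_q2^{-2aj},\qquad\nu(v_i^2)\leq1,\\
\big\|\oA^{1/2}\Pi_{2^J}v\big\|_{L_4(\nu)}\leq C2^{J(r+d/2)}.
\end{gathered}
\end{equation}
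These bounds do not depend on $V$. Fix $q\geq2$ with $a(q-1)>r$, and define
$$
F(v)=\sum_{j>J}\big(2^{aj}R_j(v)\big)^q+\eta|v|^2,\qquad\chi=\max(1-F,0).
$$
The term $\eta|v|^2$ serves only to make the support of $\chi$ compact. Choose $\eta=\eta(N)>0$ so small that this term contributes at most $1/4$ to both $\nu(F)$ and $\|\oA^{1/2}\nabla F\|_{L_2(\nu)}$.

By \eqref{eq:mom}, $\nu(F)\leq C2^{-aqJ}+1/4$. Thus there is a constant $J_0$ such that, for $J\geq J_0$, we have $\nu(F)\leq1/2$ and therefore $\nu(\chi^2)\geq1/4$. From now on, $J\geq J_0$. By Proposition \ref{prop:stream}, the function $2^{aj}R_j$ has Lipschitz constant at most $C$ and depends only on $\Pi_{2^j}v$. Hence $|\oA^{1/2}\nabla(2^{aj}R_j)|\leq C2^{rj}$ almost everywhere, and \eqref{eq:mom} yields
$$
\|\oA^{1/2}\nabla\chi\|_{L_2(\nu)}\leq\frac14+C\sum_{j>J}2^{rj}\,2^{-aj(q-1)}\leq C.
$$
Now let $f=\psi\chi/\sqrt{\nu(\chi^2)}$. This is a test function, and, by \eqref{eq:GS},
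\begin{equation}
\label{eq:f}
f^2\leq4\psi^2,\qquad\cD(f)+\mu(Vf^2)\leq\fe(V)+C.
\end{equation}
In particular, $\cD(f)\leq CE$.

{\em Step 2: the terms in \eqref{eq:lower}.} On the support of $f$ we have $F\leq1$, so $R_j\leq2^{-aj}$ for all $j>J$, and $R\leq C2^{-aJ}$. Therefore
\begin{equation}
\label{eq:t1}
\big\|(1+R)\oA^{1/2}\nabla f\big\|_{L_2(\mu)}\leq(1+C2^{-aJ})\,\cD(f)^{1/2}.
\end{equation}
Next, $|\oA^{-1/2}\mathsf b_0(v)|\leq|\oA^{1/2}\Pi_{2^J}v|\sum_{j\leq J}R_j(v)$. By \eqref{eq:f}, \eqref{eq:mom}, and H\"older's inequality,
\begin{equation}
\label{eq:t2}
\big\|f\oA^{-1/2}\mathsf b_0\big\|_{L_2(\mu)}\leq C2^{J(r+d/2)}.
\end{equation}
For the entropy, use Theorem \ref{th:Gauss}(b) with $c_i=2^{-2rJ}$ if $|m(i)|\leq2^J$, and $c_i=1$ otherwise. In both cases $c_i\leq2^{-2rJ}|m(i)|^{2r}$. There are at most $C2^{dJ}$ indices of the first kind, and $\mu(v_i^2f^2)\leq4$. Hence
\begin{equation}
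\label{eq:t3}
\mu(f^2\ln f^2)\leq2^{1-2rJ}\cD(f)+C(1+J)2^{dJ}.
\end{equation}
Substituting \eqref{eq:f}--\eqref{eq:t3} in \eqref{eq:lower}, we obtain
$$
\Phi_{u^N}(V)\leq T\fe(V)+C(1+T)\Big(2^{-aJ}E+2^{J(r+d/2)}E^{1/2}+2^{J(2r+d)}\Big).
$$
Let $J$ be the smallest integer such that $J\geq J_0$ and $2^{J(2a+2r+d)}\geq E$. Then $2^{-aJ}\leq E^{-\beta}$ and $2^{J(r+d/2)}\leq CE^{1/2-\beta}$, which proves \eqref{eq:two}.

{\em Step 3: passage to the limit.} Suppose that $V$ is an admissible function of $\Pi_Mv$. The function $\psi$ constructed on $H_M$ is also the positive eigenfunction on $H_N$ for $N\geq M$, so $\fe(V)$ does not depend on $N$. The functional $\exp(-\int_0^TV\,dt)$ is bounded and continuous on $\mathcal C([0,T];H_M)$. By Definition \ref{def:sol}, inequality \eqref{eq:two} therefore holds with $u$ in place of $u^N$. It also holds for $z$, because $B=0$ satisfies (B1) and (B2).

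A general $V$ is the supremum of countably many continuous affine functions $\ell_1,\ell_2,\ldots$ on $\cH$, and each of them involves finitely many Fourier coefficients. Since $V$ is even and non-negative, the admissible functions
$$
V_i(v)=\max\big(0,\ell_1(v),\ell_1(-v),\ldots,\ell_i(v),\ell_i(-v)\big)
$$
increase to $V$. Then $\Phi_u(V_i)\uparrow\Phi_u(V)$, $\Phi_z(V_i)\uparrow\Phi_z(V)$, and $\fe(V_i)$ increases to some $\fe_\infty\leq+\infty$. Consequently,
\begin{equation}
\label{eq:two-lim}
T\fe_\infty\leq\Phi_X(V)\leq T\fe_\infty+C(1+T)(1+\fe_\infty)^{1-\beta},\qquad X=u,\,z.
\end{equation}
As $\fe_\infty\leq\Phi_z(V)/T$, this implies the theorem.
\end{proof}

Let $\mathcal G$ be a non-empty set of non-zero trigonometric polynomials in $\cH$, and put
$$
[v]=\sup_{y\in\mathcal G}|\langle v,y\rangle|\in[0,+\infty].
$$
The usual Sobolev, Besov, and H\"older norms have this form, and so does the uniform norm of the mean-zero primitive of $v$ when $d=1$.

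\begin{corollary}
\label{cor:norms}
Under the assumptions of Theorem \ref{th:main}, the following hold as $\varepsilon\to0$.
\begin{enumerate}
\item If $\bP(\sup_{t\leq T}[z(t)]\leq\varepsilon)>0$ for every $\varepsilon>0$, then
$$
\ln\bP\Big(\sup_{t\leq T}[u(t)]\leq\varepsilon\Big)\sim\ln\bP\Big(\sup_{t\leq T}[z(t)]\leq\varepsilon\Big).
$$
\item Let $1\leq q<\infty$, $\mathfrak C>0$, $\varpi>0$, and $b\in\bR$. The relation
$$
\ln\bP\left(\int_0^T[X(t)]^qdt\leq\varepsilon\right)\sim-\mathfrak C\,\varepsilon^{-\varpi}|\ln\varepsilon|^b
$$
holds for $X=u$ if and only if it holds for $X=z$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), take $V=0$ on $\{[v]\leq\varepsilon\}$ and $V=+\infty$ elsewhere. The set of $t$ with $[X(t)]>\varepsilon$ is open in $[0,T]$, so $\Phi_X(V)=-\ln\bP(\sup_t[X(t)]\leq\varepsilon)$. Moreover $\Phi_z(V)\to\infty$, because $\langle z(0),y\rangle$ is a non-degenerate Gaussian variable for $y\in\mathcal G$. Now apply \eqref{eq:compare}. For (2), take $V=p[\,\cdot\,]^q$. Then $\Phi_z(V)\to\infty$ and $\Phi_u(V)\sim\Phi_z(V)$ as $p\to\infty$, and Theorem \ref{th:Taub} applies.
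\end{proof}

In Sobolev spaces everything can be computed. Let $s_d=2\pi^{d/2}/\Gamma(d/2)$. For $d/2<\gamma<d+r$, define
\begin{equation}
\label{eq:const}
\begin{gathered}
\tau=\frac{d+2r}{2\gamma+2r},\qquad\varpi=\frac{\tau}{1-\tau}=\frac{d+2r}{2\gamma-d},\\
\alpha=\frac{ns_d\,4^{\tau-1}\,\Gamma(1-\tau)\Gamma(\tau-\frac12)}{\sqrt\pi\,(d+2r)},\qquad
\mathfrak C_\gamma=(1-\tau)\tau^\varpi(\alpha T)^{1/(1-\tau)}.
\end{gathered}
\end{equation}

\begin{theorem}
\label{th:Sob}
Assume {\rm(B1)} and {\rm(B2)}, and let $u$ be a stationary solution of \eqref{eq:main}. As $\varepsilon\to0$,
$$
\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2dt\leq\varepsilon\right)\sim
\begin{cases}
\displaystyle-\frac{n^2T^2}4\Big(\sum_k|k|^{r-\gamma}\Big)^2\varepsilon^{-1},&\gamma>d+r,\\[3ex]
\displaystyle-\Big(\frac{ns_dT}{2d+4r}\Big)^2\varepsilon^{-1}|\ln\varepsilon|^2,&\gamma=d+r,\\[3ex]
-\mathfrak C_\gamma\,\varepsilon^{-\varpi},&\frac d2<\gamma<d+r.
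\end{cases}
$$
\end{theorem}

\begin{proof}
Let $V=p\|\cdot\|_{-\gamma}^2$. In Step 3 above we can use $V_i=p\|\Pi_i\cdot\|_{-\gamma}^2$. By \eqref{eq:quad}, inequality \eqref{eq:two-lim} then holds with $\fe_\infty$ equal to
\begin{equation}
\label{eq:ep}
\fe_p=\frac n2\sum_k\Big(\sqrt{|k|^{4r}+4p|k|^{2r-2\gamma}}-|k|^{2r}\Big)=\frac n2K^{2r}\sum_kG(|k|/K),
\end{equation}
where
$$
K=(4p)^{1/(2\gamma+2r)},\qquad G(t)=t^{2r}\Big(\sqrt{1+t^{-2\gamma-2r}}-1\Big).
$$
Thus $\Phi_u(V)\sim T\fe_p$ as $p\to\infty$. The sum \eqref{eq:ep} is of the type analyzed in \cite{Lot}. Note that $G(t)\leq\min(t^{r-\gamma},t^{-2\gamma})$.

If $\gamma>d+r$, dominated convergence gives $\fe_p\sim n\sqrt p\,\sum_k|k|^{r-\gamma}$.

If $\gamma=d+r$, then $G(t)=t^{-d}+O(1)$ for $t\leq1$. Hence $\sum_kG(|k|/K)=s_dK^d\ln K+O(K^d)$, and
$$
\fe_p\sim\frac{ns_d}{2d+4r}\,\sqrt p\,\ln p.
$$

If $d/2<\gamma<d+r$, the bound on $G$ shows that the Riemann sums converge:
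$$
K^{-d}\sum_kG(|k|/K)\to s_d\int_0^\infty G(t)t^{d-1}dt=\frac{s_d}{2(d+2r)}\int_0^\infty\frac{s^{-\tau}ds}{\sqrt{1+s}}.
$$
Here we substituted $s=t^{-2\gamma-2r}$ and integrated by parts. The last integral equals $\Gamma(1-\tau)\Gamma(\tau-\frac12)/\sqrt\pi$, and $K^{d+2r}=(4p)^\tau$. Therefore
\begin{equation}
\label{eq:ep-as}
\fe_p\sim\alpha p^\tau.
\end{equation}
In each case, Theorem \ref{th:Taub} completes the proof.
\end{proof}

For example, let $h$ be the Cole-Hopf solution of the KPZ equation
$$
h_t=h_{xx}+\kappa h_x^2+\sqrt2\,\dot W,\qquad x\in\bR/2\pi\bZ,
$$
started from a Brownian bridge, and let $\bar h(t)$ be its spatial average. Then $u=h_x$ is the stationary solution of \eqref{eq:Burgers} with $r=1$, and $\|u\|_{-1}$ is the $L_2$ norm of $h-\bar h$. With $d=n=r=\gamma=1$, Theorem \ref{th:Sob} gives the probability that the interface stays flat: for every $\kappa\in\bR$,
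$$
\ln\bP\left(\int_0^T\!\!\int_0^{2\pi}\big(h(t,x)-\bar h(t)\big)^2dx\,dt\leq\varepsilon\right)\sim-\frac{\Gamma(1/4)^8}{192\,\pi^2}\,T^4\varepsilon^{-3}.
$$
For the two-dimensional Navier-Stokes equations with $r=1$, the velocity satisfies $\|\boldsymbol U\|_{-s}=\|u\|_{-s-1}$. The logarithm of the probability that $\int_0^T\|\boldsymbol U(t)\|_{-s}^2dt\leq\varepsilon$ is of order $\varepsilon^{-2/s}$ for $0<s<2$ and of order $\varepsilon^{-1}$ for $s>2$. At $s=2$ it is asymptotic to $-(\pi T/4)^2\varepsilon^{-1}|\ln\varepsilon|^2$.

\section{Further Directions}

\subsection{Critical and supercritical equations}
The potential $p\|\cdot\|_{-\gamma}^2$ suppresses the modes $|k|\lesssim K$, with $K$ as in \eqref{eq:ep}. At that scale, the coupling constant in \eqref{eq:Burgers} is $\kappa K^{3/2-2r}$. The next theorem shows that the Gaussian asymptotic fails as soon as this number does not tend to zero.

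\begin{theorem}
\label{th:sharp}
Let $\kappa\neq0$, $1/2<r\leq3/4$, and $1/2<\gamma<1+r$. Define $\varpi$ and $\mathfrak C_\gamma$ by \eqref{eq:const} with $d=n=1$. There is $c=c(\kappa,r,\gamma)>0$ such that every stationary solution of \eqref{eq:Burgers} satisfies
$$
\limsup_{\varepsilon\to0}\,\varepsilon^\varpi\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2dt\leq\varepsilon\right)\leq-(1+c)\,\mathfrak C_\gamma.
$$
\end{theorem}

\begin{proof}
We use Proposition \ref{prop:upper} with a function $g$ that detects the transfer of energy to the suppressed modes. Constants in this proof depend only on $\kappa,r,\gamma$. We take $K=(4p)^{1/(2\gamma+2r)}$ large, and then $N$ large compared to $K$.

{\em Step 1: rescaling.} The process $K^{-1/2}u^N(K^{-2r}t,x/K)$, $0\leq t\leq K^{2r}T$, is the stationary Galerkin approximation of \eqref{eq:Burgers} on the circle of length $2\pi K$. Its frequencies are $\xi=k/K$, $0<|k|\leq N$, and its coupling constant is
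$$
\kappa_K=\kappa K^{3/2-2r},\qquad|\kappa_K|\geq|\kappa|.
$$
We keep the notations $H_N$, $\Pi_N$, $\mu$, $\oA$ on this circle, so that $\oA$ is the multiplier $|\xi|^{2r}$. The quantity $p\int_0^T\|u^N\|_{-\gamma}^2dt$ becomes the time integral of
$$
V(v)=\frac14\sum_\xi|\xi|^{-2\gamma}|v_\xi|^2.
$$
By \eqref{eq:quad}, $\fe(V)=K^{-2r}\fe_{p,N}$, where $\fe_{p,N}$ is the part of the sum \eqref{eq:ep} with $|k|\leq N$. The covariance $\oQ$ of the Gaussian measure $\nu=\psi^2\mu$ is the multiplier
$$
\mathsf q(\xi)=\big(1+|\xi|^{-2\gamma-2r}\big)^{-1/2}.
$$

Write an arbitrary test function as $\psi\chi$, so that $\tilde\nu=\chi^2\nu$ is a probability measure, and put $I=\nu(|\oA^{1/2}\nabla\chi|^2)$. For a smooth vector field $Z:H_N\to H_N$, define
$$
\nabla^*Z=\langle v,Z\rangle-\sum_i\langle\oQ\varphi_i,\partial_iZ\rangle.
$$
Gaussian integration by parts gives $\tilde\nu(\nabla^*Z)=2\nu\big(\chi\langle\oQ Z,\nabla\chi\rangle\big)$. Let $|v|_*=|(1-\partial_x^2)^{-r/2}v|$. Since $|\xi|^{-r}\mathsf q(\xi)\leq\min(|\xi|^\gamma,|\xi|^{-r})$, we have $|\oA^{-1/2}\oQ Z|\leq C|Z|_*$, and so
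\begin{equation}
\label{eq:ibp}
|\tilde\nu(\nabla^*Z)|\leq C\,I^{1/2}\,\tilde\nu\big(|Z|_*^2\big)^{1/2}.
\end{equation}
Take $Z=(1-\partial_x^2)^{-r}v$. Then $|Z|_*\leq|v|_*$ and $\nabla^*Z=|v|_*^2-\sum_\xi\mathsf q(\xi)(1+\xi^2)^{-r}$. The last sum is at most $CK$ because $r>1/2$. Thus \eqref{eq:ibp} implies
\begin{equation}
\label{eq:vstar}
\tilde\nu\big(|v|_*^2\big)\leq C(K+I).
\end{equation}

{\em Step 2: a profile.} There is a real Schwartz function $\theta$ on $\bR$, whose Fourier transform has compact support in $\bR\setminus\{0\}$, such that
\begin{equation}
\label{eq:flux}
\int_\bR\theta'\,(\oQ\theta)^2dx>0.
\end{equation}
To construct it, take $\zeta\in\mathcal C_0^\infty((0,\infty))$ with $\zeta\geq0$ and $\zeta>0$ on $[1,2]$, and define $\theta$ by $\oQ\theta(x)=\int i\,\mathrm{sgn}(\xi)\zeta(|\xi|)e^{i\xi x}d\xi$. The integral in \eqref{eq:flux} equals
$$
\frac{2\pi}3\iint\bigg(\sum_{j=1}^3\frac{\xi_j}{\mathsf q(\xi_j)}\bigg)\prod_{j=1}^3\mathrm{sgn}(\xi_j)\zeta(|\xi_j|)\,d\xi_1d\xi_2,\qquad\xi_3=-\xi_1-\xi_2.
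$$
The integrand is even and symmetric in $(\xi_1,\xi_2,\xi_3)$. When $\xi_1,\xi_2>0$, the sum is positive, because $\mathsf q$ is strictly increasing in $|\xi|$. The integral is therefore strictly negative, and replacing $\theta$ by $-\theta$ gives \eqref{eq:flux}.

Let $\theta_x$ be the $2\pi K$-periodization of $\theta(\cdot-x)$. From now on, integrals in $x$ are over the circle. Both $\theta$ and $\oQ\theta$ are Schwartz functions, so the numbers
$$
m_K=\langle\theta_x',(\oQ\theta_x)^2\rangle,\qquad\sigma_K=\langle\oQ\theta_x,\theta_x\rangle,
$$
which do not depend on $x$, have positive limits as $K\to\infty$. For the same reason, the $L_1$ norms of $\theta_x$, $\theta_x'$, and $\theta_x'\,\oQ\theta_x$ are bounded uniformly in $K$. These three functions have zero mean and frequencies in a fixed bounded set, so they belong to $H_N$.

{\em Step 3: the function $g$.} Put $U_x=\langle v,\theta_x\rangle$ and
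$$
g_0(v)=\int\sin U_x\,dx,\qquad w=\int\cos(U_x)\,\theta_x'\,dx.
$$
Then $\nabla g_0=\int\cos(U_x)\theta_x\,dx$, and its spatial derivative is $w$. Consequently,
\begin{equation}
\label{eq:g0}
|g_0|\leq2\pi K,\quad|\oA^{1/2}\nabla g_0|^2\leq C_1K,\quad\langle B_N,\nabla g_0\rangle=-\kappa_K\langle v^2,w\rangle.
\end{equation}
Moreover, $w$ has zero mean, and $w$ and $w'$ are bounded by a constant.

Let $\mathfrak h$ be the bounded solution of Stein's equation
$$
y\mathfrak h(y)-\sigma_K\mathfrak h'(y)=\cos y-e^{-\sigma_K/2},
$$
that is, $\mathfrak h(y)=\sigma_K^{-1}\int_y^\infty(\cos t-e^{-\sigma_K/2})e^{(y^2-t^2)/(2\sigma_K)}dt$. This function is odd, and $|\mathfrak h|\leq\sqrt{2\pi/\sigma_K}$. Define the vector fields
$$
Z_1=\Pi_N(wv),\quad Z_2=\int\sin(U_x)\,\theta_x'\,\oQ\theta_x\,dx,\quad Z_3=\int\mathfrak h(U_x)\,\theta_x\,dx.
$$
The function $\sum_i\varphi_i\,\oQ\varphi_i$ is constant in space, so $\sum_i\langle\oQ\varphi_i,w\varphi_i\rangle=0$. Also $\partial_iw=-\int\sin(U_x)\langle\varphi_i,\theta_x\rangle\theta_x'\,dx$, so $\sum_i\langle\oQ\varphi_i,v\,\partial_iw\rangle=-\langle v,Z_2\rangle$. This gives the first of the following identities; the other two come from differentiating under the integral sign:
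\begin{align*}
\nabla^*Z_1&=\langle v^2,w\rangle+\langle v,Z_2\rangle,\\
\nabla^*Z_2&=\langle v,Z_2\rangle-m_K\int\cos U_x\,dx,\\
\nabla^*Z_3&=\int\cos U_x\,dx-2\pi Ke^{-\sigma_K/2}.
\end{align*}
Therefore
\begin{equation}
\label{eq:key}
-\langle v^2,w\rangle=2\pi K\,m_Ke^{-\sigma_K/2}+\nabla^*\big(-Z_1+Z_2+m_KZ_3\big).
\end{equation}

The functions $Z_2$ and $Z_3$ are pointwise bounded by a constant, so $|Z_2|_*^2+|Z_3|_*^2\leq CK$. Multiplication by $w$ is bounded on $L_2$ and on the inhomogeneous Sobolev space of order one, uniformly in $K$ and $v$. By interpolation and duality, $|Z_1|_*\leq C|v|_*$. We conclude from \eqref{eq:key}, \eqref{eq:ibp}, and \eqref{eq:vstar} that, for some $c_1,C_2>0$ and all large $K$,
\begin{equation}
\label{eq:gain}
-\tilde\nu\big(\langle v^2,w\rangle\big)\geq3c_1K-C\sqrt{I(K+I)}\geq2c_1K-C_2I.
\end{equation}

{\em Step 4: conclusion.} Take $g=\eta g_0/\kappa_K$ with $\eta=\min(1/C_2,\,c_1\kappa^2/C_1)$. By \eqref{eq:g0} and \eqref{eq:gain},
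$$
I+\tilde\nu\Big(\langle B_N,\nabla g\rangle-|\oA^{1/2}\nabla g|^2\Big)\geq(1-\eta C_2)I+2\eta c_1K-\frac{\eta^2C_1K}{\kappa^2}\geq\eta c_1K.
$$
The test function $\psi\chi$ was arbitrary, so \eqref{eq:GS} gives
$$
\fe\Big(V+\langle B_N,\nabla g\rangle-|\oA^{1/2}\nabla g|^2\Big)\geq\fe(V)+\eta c_1K.
$$
Apply Proposition \ref{prop:upper} on the time interval $[0,K^{2r}T]$ and return to the original variables:
$$
\Phi_{u^N}\big(p\|\cdot\|_{-\gamma}^2\big)\geq T\fe_{p,N}+\eta c_1TK^{1+2r}-CK.
$$
By stationarity, the modes $|k|>M$ contribute at most $T\sum_{|k|>M}|k|^{-2\gamma}$ to the expectation of $\int_0^T\|u^N\|_{-\gamma}^2dt$, and likewise for $u$. We can therefore let $N\to\infty$ along the sequence in Definition \ref{def:sol}, with $p$ fixed. Since $K^{1+2r}=(4p)^\tau$, relation \eqref{eq:ep-as} yields
$$
\liminf_{p\to\infty}p^{-\tau}\Phi_u\big(p\|\cdot\|_{-\gamma}^2\big)\geq T\alpha',\qquad\alpha'=\alpha+4^\tau\eta c_1>\alpha.
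$$
Finally, use $\bP(\xi\leq\varepsilon)\leq e^{p\varepsilon}\bE e^{-p\xi}$ with $p=(\tau T\alpha'/\varepsilon)^{1/(1-\tau)}$. This proves the theorem with $1+c=(\alpha'/\alpha)^{1/(1-\tau)}$.
\end{proof}

Theorem \ref{th:Sob} applies to $z$ for every $r>0$. Together with Theorem \ref{th:sharp}, it gives a criterion.

\begin{corollary}
\label{cor:iff}
Let $u$ be a stationary solution of \eqref{eq:Burgers} with $\kappa\neq0$ and $r>1/2$, and let $1/2<\gamma<1+r$. Then
$$
\ln\bP\left(\int_0^T\|u(t)\|_{-\gamma}^2dt\leq\varepsilon\right)\sim\ln\bP\left(\int_0^T\|z(t)\|_{-\gamma}^2dt\leq\varepsilon\right),\quad\varepsilon\to0,
$$
if and only if $r>3/4$.
\end{corollary}

Theorem \ref{th:sharp} does not identify the true asymptotic for $r\leq3/4$. In particular, we do not know whether the rate $\varpi$ changes when $r<3/4$.

\subsection{Other initial conditions and other equations}
Reweighting the law of $u$ by a function of $u(0)$ that is bounded away from zero and infinity changes $\Phi_u$ by a bounded amount, so all the above asymptotics persist. Deterministic initial conditions are not covered; they can change the answer even for linear equations \cite[Section 4.3]{Lot}. Equations without a Gaussian invariant measure, such as the dynamical $\Phi^4$ model, are also outside the scope of the method, because Propositions \ref{prop:upper} and \ref{prop:lower} rely on \eqref{eq:b}.

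\section{Summary}
Suppose that the quadratic term in \eqref{eq:main} is conservative and subcritical in the sense of (B1) and (B2). Then, to leading logarithmic order, confining a stationary solution by a large even convex potential costs the same as confining the Ornstein-Uhlenbeck process. In Sobolev spaces, the three regimes found in \cite{Lot} for linear equations persist, and neither the rates nor the constants depend on the nonlinearity. For the fractional Burgers equation with $r>1/2$, this independence ends exactly at the critical exponent $r=3/4$.

\begin{thebibliography}{99}

\bibitem{AC}
S.~Albeverio and A.~B. Cruzeiro.
Global flows with invariant (Gibbs) measures for Euler and Navier-Stokes two dimensional fluids.
{\em Comm. Math. Phys.}, 129:431--444, 1990.

\bibitem{AJM}
S.~Athreya, M.~Joseph, and C.~Mueller.
Small ball probabilities and a support theorem for the stochastic heat equation.
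{\em Ann. Probab.}, 49:2548--2572, 2021.

\bibitem{BHN}
H.~Berestycki, F.~Hamel, and N.~Nadirashvili.
Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena.
{\em Comm. Math. Phys.}, 253:451--480, 2005.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels.
{\em Regular variation}. Cambridge University Press, 1987.

\bibitem{BL}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
{\em J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{DPD}
G.~Da~Prato and A.~Debussche.
Two-dimensional Navier-Stokes equations driven by a space-time white noise.
{\em J. Funct. Anal.}, 196:180--210, 2002.

\bibitem{DV}
M.~D. Donsker and S.~R.~S. Varadhan.
On a variational formula for the principal eigenvalue for operators with maximum principle.
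{\em Proc. Nat. Acad. Sci. U.S.A.}, 72:780--783, 1975.

\bibitem{FJK}
M.~Foondun, M.~Joseph, and K.~Kim.
Small ball probability estimates for the H\"older semi-norm of the stochastic heat equation.
{\em Probab. Theory Related Fields}, 185:553--613, 2023.

\bibitem{Gross}
L.~Gross.
Logarithmic Sobolev inequalities.
{\em Amer. J. Math.}, 97:1061--1083, 1975.

\bibitem{GJ}
M.~Gubinelli and M.~Jara.
Regularization by noise and stochastic Burgers equations.
{\em Stoch. Partial Differ. Equ. Anal. Comput.}, 1:325--350, 2013.

\bibitem{GP18}
M.~Gubinelli and N.~Perkowski.
Energy solutions of KPZ are unique.
{\em J. Amer. Math. Soc.}, 31:427--471, 2018.

\bibitem{GP20}
M.~Gubinelli and N.~Perkowski.
The infinitesimal generator of the stochastic Burgers equation.
{\em Probab. Theory Related Fields}, 178:1067--1124, 2020.

\bibitem{Harge}
G.~Harg\'e.
A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces.
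{\em Probab. Theory Related Fields}, 130:415--440, 2004.

\bibitem{HL1}
J.~Hu and C.~Y. Lee.
On the spatio-temporal increments of nonlinear parabolic SPDEs and the open KPZ equation.
Preprint, 2025.

\bibitem{HL2}
J.~Hu and C.~Y. Lee.
Sharp regularity and small ball probabilities for the stochastic heat equation on bounded domains.
arXiv:2609.08718, 2026.

\bibitem{KKM}
D.~Khoshnevisan, K.~Kim, and C.~Mueller.
Small-ball constants, and exceptional flat points of SPDEs.
arXiv:2312.05789, 2023.

\bibitem{KL}
C.~Kipnis and C.~Landim.
{\em Scaling limits of interacting particle systems}. Springer, 1999.

\bibitem{KLO}
T.~Komorowski, C.~Landim, and S.~Olla.
{\em Fluctuations in Markov processes: time symmetry and martingale approximation}. Springer, 2012.

\bibitem{Lot}
S.~V. Lototsky.
Small ball probabilities for the infinite-dimensional Ornstein-Uhlenbeck process in Sobolev spaces.
{\em Stoch. Partial Differ. Equ. Anal. Comput.}, 5:192--219, 2017. arXiv:1603.08279.

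\bibitem{Martin}
A.~Martin.
Small ball asymptotics for the stochastic wave equation.
{\em J. Theoret. Probab.}, 17:693--703, 2004.

\bibitem{NP}
A.~Nazarov and Yu.~Petrova.
$L_2$-small ball asymptotics for Gaussian random functions: a survey.
{\em Probab. Surv.}, 20:608--663, 2023.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
{\em Found. Comput. Math.}, 12:389--434, 2012.

\end{thebibliography}

\end{document}
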